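# Comparing the characteristic-function measure of dependence with the distance to the independence model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence–equivalence tests based on the characteristic function use the squared distance from a law to the product of its own marginals, that is, HSIC. We determine by how much this measure can exceed the squared distance to the nearest independent law. For arbitrary laws the largest difference is exactly 1/8, in every dimension, and it is approached by laws arbitrarily close to the independence model. For laws on a given product set the largest ratio is the product of the magnitudes of the two factors. For standardized laws in total dimension $d$, the worst case is asymptotically an explicit multiple of the power $4/(d+4)$ of the squared distance. Consequences for the choice of the equivalence threshold are derived and illustrated.

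## 1. Introduction

An equivalence test is meant to establish that a model is approximately correct. Its null hypothesis says that some measure of departure from the model is at least a given threshold, and rejection places the law of the data near the model [1]. Different measures that vanish on the same model define the same exact hypothesis, but they define different equivalence hypotheses. It therefore matters what the chosen measure actually measures.

Chen, Meintanis and Zhu [2] developed such tests for symmetry, homogeneity and independence, using weighted $L_2$ distances between characteristic functions (CFs). Related kernel tests were studied by Liu and Gandy [3]. In [2], rejection is interpreted as membership in a neighborhood of the model. For symmetry and homogeneity this description is exact, since the population measure is a constant multiple of the squared distance to the model.

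For independence the measure, say $\Delta$, is the Hilbert–Schmidt independence criterion (HSIC) [4,5]. It compares the joint law with just one member of the model, the product of the marginals. Hence $\Delta$ is at least the squared distance $D$ to the model, and the interpretation in [2] is valid. We ask about the converse: *if a law is close to the independence model, how large can $\Delta$ be?*

For other discrepancies the answer is known. The product of the marginals is the nearest independent law in Kullback–Leibler divergence, and it is nearest up to a factor of three in total variation [6]. Çelik et al. [7] study the Wasserstein distance to discrete independence models. The argument for total variation rests on the fact that passing to marginals is a contraction, and this fails for CF distances. Two known facts lie behind the failure: constants need not belong to the associated Hilbert space [8], and mass that spreads out becomes invisible [9]. We are not aware of an earlier quantitative comparison of $\Delta$ with $D$.

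We obtain three sharp answers.

- For arbitrary laws, $D\le\Delta\le D+1/8$, and $\Delta$ can tend to $1/8$ while $D$ tends to zero. The value $1/8$ is half of the whole range of $\Delta$.
- For laws on $A\times B$, the best constant in $\Delta\le cD$ is $M_AM_B$. For the weight with kernel $e^{-|x|}$, which is recommended in [2], $M_A$ is Leinster's magnitude of $A$ [10,11].
- For standardized laws, the largest value of $\Delta$ is of exact order $D^{4/(d+4)}$, and we find the constant.

Section 2 sets up the two measures and the corresponding testing problems. Section 3 states the results, Section 4 gives numerical examples, and Section 5 concludes. All proofs of the theorems are in the Appendix.

## 2. Population measures and equivalence criteria

### 2.1. The two measures

Let $P$ be the law of $(X,Y)\in\mathbb R^p\times\mathbb R^q$, with marginals $P_X$ and $P_Y$. Put $d=p+q$ and write $|\cdot|$ for the Euclidean norm. The weight is $w(s,t)=w_p(s)w_q(t)$, and throughout we assume:

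**(A)** $w_p$ and $w_q$ are symmetric, almost everywhere positive probability densities whose CFs $C_p$ and $C_q$ are nonnegative.

This covers both families used in [2]: the stable weights, with $C(x)=e^{-|x|^\gamma}$ and $0<\gamma\le2$, and the generalized Laplace weights, with $C(x)=(1+|x|^2)^{-\gamma}$ and $\gamma>0$.

For a finite signed measure $\lambda$ on $\mathbb R^p$ with Fourier transform $\varphi_\lambda$, set
$$\|\lambda\|^2=\int|\varphi_\lambda|^2w_p=\iint C_p(x-x')\,\lambda(dx)\lambda(dx'),$$
and define the norms on $\mathbb R^q$ and $\mathbb R^d$ in the same way. The two population measures are
$$\Delta(P)=\|P-P_X\otimes P_Y\|^2,\qquad D(P)=\inf_{\mu,\nu}\|P-\mu\otimes\nu\|^2,\tag{1}$$
where $\mu$ and $\nu$ range over all laws on $\mathbb R^p$ and $\mathbb R^q$.

No such distinction arises in the other two problems of [2]. The symmetric law nearest to that of $X$ is the equal mixture of the laws of $X$ and $-X$, and its squared distance is $\int(\operatorname{Im}\varphi_X)^2w_p$. Likewise $\inf_R\{\|P_1-R\|^2+\|P_2-R\|^2\}=\frac12\|P_1-P_2\|^2$.

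### 2.2. Some computations

Let $\mathbb H_p$ be the real Hilbert space obtained by completing the signed measures on $\mathbb R^p$. The point masses $\delta_x$ are unit vectors with nonnegative inner products, and their span is dense. We identify $h\in\mathbb H_p$ with the function $h(x)=\langle h,\delta_x\rangle$. The law $P$ is an element of $\mathbb H_p\otimes\mathbb H_q$, and thus a Hilbert–Schmidt operator
$$T:\mathbb H_q\to\mathbb H_p,\qquad Tb=\mathbb E[b(Y)\delta_X].$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. Product measures have rank one, so the Eckart–Young theorem gives
$$D_0(P):=\sum_{j\ge2}\sigma_j^2\le D(P)\le\Delta(P).\tag{2}$$

Two elementary facts will be used repeatedly. First,
$$D(P)\le\|P-c\,\mu\otimes\nu\|^2\quad\text{for all laws }\mu,\nu\text{ and }0\le c\le1.\tag{3}$$
Indeed, let $N_R$ be the centered normal law with covariance $R^2I$. Since $C_p$ vanishes at infinity, $\|N_R\|\to0$ as $R\to\infty$. Hence the product laws $\{c\mu+(1-c)N_R\}\otimes\nu$ converge in norm to $c\,\mu\otimes\nu$.

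Second, suppose that $P=c\,\mu\otimes\nu+(1-c)\,\mu'\otimes\nu'$, where the four factors are signed measures of total mass one. Then
$$P-P_X\otimes P_Y=c(1-c)\,(\mu-\mu')\otimes(\nu-\nu').\tag{4}$$

For reference, $\sup_P\Delta(P)=1/4$. To see this, write $\Delta$ as the expected product of the doubly centered versions of $C_p(X-X')$ and $C_q(Y-Y')$, where $(X',Y')$ is an independent copy. Each has second moment at most the variance of a $[0,1]$-valued variable, so $\Delta\le1/4$. By (4), this value is approached by two equally likely points that are far apart in both coordinates.

### 2.3. Equivalence criteria

For a threshold $\tau'>0$, the test of [2] has critical region
$$\Delta_n\le\tau'+n^{-1/2}s_nz_\alpha.\tag{5}$$
Here $\Delta_n$ is a consistent estimator of $\Delta(P)$, $s_n$ is a stochastically bounded estimator of the limit standard deviation, and $z_\alpha$ is a normal quantile. The rejection probability therefore tends to one if $\Delta(P)<\tau'$, and to zero if $\Delta(P)>\tau'$.

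For a class $\mathcal P$ of laws, define
$$\Omega_{\mathcal P}(\tau)=\sup\{\Delta(P):P\in\mathcal P,\ D(P)\le\tau\}.$$
If $\tau'>\Omega_{\mathcal P}(\tau)$, then (5) asymptotically validates every law of $\mathcal P$ within squared distance $\tau$ of the model. If $\tau'<\Omega_{\mathcal P}(\tau)$, there is such a law that it validates with probability tending to zero. Thus $\Omega_{\mathcal P}$ converts the size of a neighborhood of the model into the threshold that (5) requires.

## 3. Comparison of the measures

We begin with the class of all laws, for which we write $\Omega$.

**Theorem 3.1.** *Under (A), every law $P$ satisfies*
$$\Delta(P)\le D_0(P)+\tfrac18\le D(P)+\tfrac18 .$$
*For every such weight and all $p,q\ge1$, there are laws $P_R$ with smooth positive densities such that $D(P_R)\to0$ and $\Delta(P_R)\to1/8$. Consequently*
$$\tfrac18\le\Omega(\tau)\le\tfrac18+\tau\qquad\text{for all }\tau>0.$$

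In particular, for any threshold below $1/8$, every neighborhood of the model contains a law at which the power of (5) tends to zero.

**Remark 1.** The gap is a consequence of using an integrable weight. For the weight $|s|^{-p-\gamma}|t|^{-q-\gamma}$ of distance covariance [12], every product law other than $P_X\otimes P_Y$ is at infinite distance from $P$. Indeed, if $\varphi_\mu(s_0)\ne\varphi_X(s_0)$, the integral diverges near $(s_0,0)$, and the same argument applies to $\nu$. For that weight, $D=\Delta$.

Next we restrict the sample space. For a closed set $A\subset\mathbb R^p$, let
$$M_A=\sup_\lambda\frac{\lambda(A)^2}{\|\lambda\|^2}\in[1,\infty],\tag{6}$$
where $\lambda$ ranges over the nonzero, finitely supported signed measures on $A$. Define $M_B$ likewise for $B\subset\mathbb R^q$. If $C_p(x)=e^{-|x|}$ and $A$ is compact, then $M_A$ is the magnitude of the metric space $A$ [11, Theorem 3.4].

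There are now two versions of the model, according to whether the competing independent laws must also live on $A\times B$. Let $D_{A,B}(P)$ be the infimum in (1) over laws $\mu$ on $A$ and $\nu$ on $B$.

**Theorem 3.2.** *Assume (A). Let $A$ and $B$ be closed sets with at least two points each, and let $\mathcal P$ be the class of laws on $A\times B$.*

*(i) Every dependent $P\in\mathcal P$ satisfies $\Delta(P)\le M_AM_B\,D(P)$, and*
$$\lim_{\tau\downarrow0}\frac{\Omega_{\mathcal P}(\tau)}{\tau}=M_AM_B .$$

*(ii) With the supremum taken over dependent $P\in\mathcal P$,*
$$\sup_P\frac{\Delta(P)}{D_{A,B}(P)}=M_A+M_B-1 .$$

*Both statements include the case of infinite constants.*

**Remark 2.** By the Riesz theorem, $M_A<\infty$ exactly when some $h\in\mathbb H_p$ equals one on $A$; compare [11, Theorem 4.1]. This separates the weights of [2] into two groups.

- A stable density with $\gamma<2$ is bounded below by a multiple of $(1+|t|)^{-p-\gamma}$ [13]. Then $\mathbb H_p$ contains all smooth compactly supported functions, and every compact set has $M_A<\infty$.
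- The Gaussian and generalized Laplace densities have an exponential moment. Then the elements of $\mathbb H_p$ are real analytic and vanish at infinity, so $M_A=\infty$ whenever $A$ has an interior point. (For the Gaussian kernel, the absence of constants is proved in [8].) For these weights no linear bound holds, even on the unit square.

In the data analysis of [2] all variables are first standardized. Let $\mathcal S$ be the class of laws whose $d$ coordinates have mean zero and variance one. Put
$$\kappa=\int C_p\int C_q,\qquad k_d=\frac{2(d+2)}{v_d\,(d+4)^{1+d/2}},$$
where $v_d$ is the volume of the unit ball in $\mathbb R^d$. The number $k_d$ is the integral of the square of the Epanechnikov density [14] with identity covariance.

**Theorem 3.3.** *Assume (A) and $\kappa<\infty$. Then, as $\tau\downarrow0$,*
$$\Omega_{\mathcal S}(\tau)=(1+o(1))\left(\frac{\tau}{\kappa k_d}\right)^{4/(d+4)} .$$

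The condition $\kappa<\infty$ holds for every stable weight, and for the Laplace weights with $2\gamma>\max(p,q)$. Standardization thus removes the fixed gap of Theorem 3.1, but leaves an exponent that deteriorates with the dimension.

**Remark 3.** The hypothesis $D(P)\ge\tau$ can also be tested directly, by a standard argument (compare [3,15]). Let $P_n$ be the empirical law. We have $\mathbb E\|P_n-P\|\le n^{-1/2}$, and changing one observation moves $P_n$ by at most $\sqrt2/n$. McDiarmid's inequality therefore gives
$$\mathbb P\{\|P_n-P\|>(1+t)/\sqrt n\}\le e^{-t^2}.$$
Since $\sqrt D$ is 1-Lipschitz, the critical region
$$\sqrt{D(P_n)}<\sqrt\tau-\frac{1+\sqrt{\log(1/\alpha)}}{\sqrt n}$$
has level $\alpha$ for every $n$. Its power tends to one uniformly over $\{D\le\tau_0\}$, for each $\tau_0<\tau$. Computing $D(P_n)$ is a nonconvex problem, but replacing it by any upper bound preserves the level.

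## 4. Numerical examples

The values below come from closed formulas and bounds; no simulation is involved.

**Example 1.** Take the Gaussian kernels $e^{-|x|^2}$ and $p=1$. Let $X=\pm1$ with equal probabilities. Let $Y=0$ if $X=-1$, and $Y\sim\mathcal N(0,2I_q)$ if $X=1$. This law is standardized. From (3) and (4),
$$\Delta=\tfrac18(1-e^{-4})(1-2\cdot5^{-q/2}+3^{-q}),\qquad D\le\tfrac14\,3^{-q}.$$
For the values of $q$ used in the simulations of [2], we obtain:

| $q$ | $\Delta$ | upper bound for $D$ |
|---|---|---|
| 2 | 0.0873 | 0.02778 |
| 4 | 0.1144 | 0.00309 |
| 6 | 0.1209 | 0.00035 |

The gap is close to $1/8$ already in moderate dimension.

**Example 2.** Take the kernels $e^{-|x|}$. An interval of length $\ell$ has magnitude $1+\ell/2$ [10]. For $A=B=[-3,3]$, the two constants of Theorem 3.2 are therefore $16$ and $7$. A ball of radius $R$ in $\mathbb R^3$ has magnitude $1+2R+R^2+R^3/6$ [16]. For two such balls with $R=3$, the constants are $420.25$ and $40$.

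**Example 3.** The ACTG175 analysis in [2] uses standardized data with $p=1$ and $q=4$. With the kernels $e^{-|x|}$, equivalence is established there at the threshold $0.0009$. In this setting $\kappa k_5=70/243$, and the exponent in Theorem 3.3 is $4/9$.

Consider the law (14) of the Appendix with $\varepsilon=1/25$. By (15), it has $D<1.5\times10^{-7}$. Bounding the marginal densities of $Q$ by their maxima gives
$$a:=\langle Q_X,\delta_0\rangle\le\tfrac{35}{48}\sqrt\varepsilon,\qquad b:=\langle Q_Y,\delta_0\rangle\le\tfrac{35}{27}\varepsilon^2 .$$
The inner product of (16) with $\delta_0\otimes\delta_0$ then yields
$$\sqrt\Delta\ge\varepsilon(1-\varepsilon)(1-a-b)-\varepsilon^2ab>0.0327 .$$
So $\Delta>0.001$, and this law would asymptotically fail the test that the trial data passed. The example concerns the meaning of the threshold and makes no claim about the law of the trial data.

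## 5. Conclusions

For symmetry and homogeneity, the CF measure is a squared distance to the model up to a constant. For independence it is not, and we have determined the worst-case discrepancy for arbitrary laws, for laws on a product set, and for standardized laws. Both $\Delta$ and $D$ are legitimate measures, and an application may favor either one, but their thresholds are not interchangeable.

Two questions remain open here. One is the exact value of $\Omega(\tau)$ for positive $\tau$. The other is the sharp behavior of $\Omega_{\mathcal P}$ on compact sets for the Gaussian and Laplace weights.

## Appendix

We first prove three lemmas. Write $T=\sum_j\sigma_j\,a_j\otimes b_j$ for the singular value decomposition.

**Lemma A.1.** *We have $\sigma_1>0$ and $\sum_j\sigma_j\le1$. The pair $a_1,b_1$ can be chosen so that both functions take values in $[0,1]$. Moreover, $D_0(P)>0$ if $P$ is dependent.*

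*Proof.* Since $\|P\|>0$, we have $\sigma_1>0$. By the Cauchy–Schwarz and Bessel inequalities, $\sum_j\sigma_j=\mathbb E\sum_ja_j(X)b_j(Y)\le1$.

The second claim is the Perron–Frobenius argument. Let $\mathcal C_p$ be the closure in $\mathbb H_p$ of the nonnegative measures. Its elements are nonnegative functions, so $T\mathcal C_q\subset\mathcal C_p$ and $T^*\mathcal C_p\subset\mathcal C_q$. Choose $x$ such that $\delta_x$ has a nonzero projection on the top eigenspace of $TT^*$. That projection is the limit of $(TT^*/\sigma_1^2)^n\delta_x$, so it lies in $\mathcal C_p$. Normalize it to obtain $a_1$, and put $b_1=T^*a_1/\sigma_1\in\mathcal C_q$. Both are unit vectors, so as functions they are at most one.

Finally, $a_1=Tb_1/\sigma_1$ and $b_1=T^*a_1/\sigma_1$ are measures. If $D_0=0$, then $P$ equals the product measure $\sigma_1a_1\otimes b_1$. ∎

For a bounded measurable function $\psi$ on $\mathbb R^d$ and an independent copy $(X',Y')$ of $(X,Y)$, define
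$$S_\psi=\mathbb E\big[\psi(X',Y')\,\delta_X\otimes\delta_Y-\psi(X',Y)\,\delta_X\otimes\delta_{Y'}\big].\tag{7}$$
This is linear in $\psi$, and the constant function gives $S_1=P-P_X\otimes P_Y$.

**Lemma A.2.** *If $\psi\in\mathbb H_p\otimes\mathbb H_q$, then $\|S_\psi\|\le\|\psi\|\sqrt{D_0(P)}$.*

*Proof.* As an operator, $S_\psi=\langle\psi,T\rangle T-T\psi^*T$. Put $\psi_{ij}=\langle\psi,a_i\otimes b_j\rangle$. The coefficient of $a_i\otimes b_j$ in $S_\psi$ is
$$-\sigma_i\sigma_j\psi_{ji}\quad(i\ne j),\qquad\qquad\sum_{l\ne i}\sigma_i\sigma_l\psi_{ll}\quad(i=j).$$
For $i\neq j$ we have $\sigma_i\sigma_j\le\sigma_2\le\sqrt{D_0}$. It therefore suffices to show that the matrix $(\sigma_i\sigma_l1_{i\ne l})$ has operator norm at most $\sqrt{D_0}$.

Its first row and column together form a matrix of operator norm $\sigma_1\sqrt{D_0}$. The remaining entries have Hilbert–Schmidt norm at most $D_0$. The sum of these two bounds is $\sqrt{D_0}\,(\sigma_1+\sqrt{D_0})$, and $\sigma_1+\sqrt{D_0}\le\sum_j\sigma_j\le1$. ∎

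**Lemma A.3.** *Let $\sigma,\rho_1,\rho_2,\theta\ge0$ have sum one. Put $r_i=\rho_i+\theta$, and let $0\le\alpha_i\le\rho_i$. Then*
$$G:=\sigma^2-2\sigma^3-2\sigma^2(\alpha_1+\alpha_2)+\prod_{i=1}^2(\sigma^2+2\sigma\alpha_i+r_i^2)-2r_1r_2\theta\le\tfrac18.\tag{8}$$

*Proof.* The expression $G$ is affine in each $\alpha_i$. By symmetry it suffices to treat three corners. Write $t=1-\sigma$, $s=\rho_1+\rho_2$ and $m=\rho_1\rho_2$. Then
$$m\le s^2/4\le t^2/4,\qquad r_1r_2=m+t\theta,\qquad r_1^2+r_2^2=t^2+\theta^2-2m .$$

*Corner $\alpha_1=\alpha_2=0$.* Here $G$ equals
$$G_0=2\sigma^2t^2+\theta^2(2\sigma^2-1)+m(m-2\sigma^2-2\sigma\theta).$$

- If $m\le2\sigma^2\le1$, then $G_0\le2\sigma^2t^2\le1/8$.
- If $2\sigma^2>1$, the last term is nonpositive. Since $\theta\le t$, we get $G_0\le(2\sigma+1)\,t^2(2\sigma-1)\le3/27$, by the arithmetic–geometric mean inequality for $t,t,2\sigma-1$.
- If $m>2\sigma^2$, then $t^2>8\sigma^2$, so $\sigma<0.27$ and $\sigma t<1/5$. Using $m\le t^2/4$, we get $G_0\le\frac32\sigma^2t^2+\frac1{16}t^4\le\frac3{50}+\frac1{16}<\frac18$.

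*Corner $\alpha_1=\rho_1$, $\alpha_2=0$.* Put $z=\sigma+\rho_1$ and $r=r_2=1-z$, so that $\theta\le r$. Expanding (8) gives
$$G=r^2(\sigma^2+z^2)+2\rho_1\theta(\sigma^2-rz)+\theta^2(\sigma^2+z^2-1).$$
Since $\sigma\le z$ and $\rho_1+(\sigma-r)=z-r$,
$$\rho_1(\sigma^2-rz)\le z\rho_1(\sigma-r)_+\le\tfrac14z(z-r)^2=\tfrac14z(1-4rz).$$
The first two terms of $G$ therefore sum to at most
$$2r^2z^2+\tfrac12rz(1-4rz)=\tfrac12rz=\tfrac18-\tfrac18(2z-1)^2 .$$
The third term is nonpositive if $2z^2\le1$. Otherwise $r^2<1/8$, and the third term is at most $r^2(2z^2-1)\le\frac18(2z-1)^2$, because $(2z-1)^2-(2z^2-1)=2(1-z)^2$.

*Corner $\alpha_1=\rho_1$, $\alpha_2=\rho_2$.* Now
$$G=G_0+2\sigma(\rho_1r_2^2+\rho_2r_1^2-\sigma ts)+4\sigma^2m,\qquad \rho_1r_2^2+\rho_2r_1^2=ms+4m\theta+s\theta^2 .$$
Collecting terms and then using $m\le s^2/4$,
$$\begin{aligned}
G&=2\sigma^2s\theta+\theta^2(4\sigma^2+2\sigma s-1)+m^2+2\sigma m(1+2\theta)\\
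&\le\sigma\theta(2\sigma+s)(s+2\theta)-\theta^2+\tfrac1{16}s^4+\tfrac12\sigma s^2 .
\end{aligned}$$
The factors $2\sigma+s$ and $s+2\theta$ sum to two, so their product is at most one. Also $\theta(\sigma-\theta)=\theta(1-s-2\theta)\le(1-s)^2/8$. Hence
$$G\le\tfrac18(1-s)^2+\tfrac1{16}s^4+\tfrac12(1-s)s^2=\tfrac18-\tfrac{s}{16}(4-10s+8s^2-s^3).$$
The last bracket is at least $4-10s+7s^2$, which is positive. ∎

**Proof of Theorem 3.1.** Write $u=P_X$, $v=P_Y$ and $\sigma=\sigma_1$. Since $D_0=\|T\|^2-\sigma^2$,
$$\Delta-D_0=\sigma^2-2\langle u,Tv\rangle+\|u\|^2\|v\|^2.\tag{9}$$
Take $a_1,b_1$ from Lemma A.1, and put $f=a_1(X)$ and $g=b_1(Y)$. Then $f,g\in[0,1]$ and $\mathbb E[fg]=\sigma$. Moreover,
$$u=\sigma a_1+u',\quad u'=\mathbb E[(1-g)\delta_X],\qquad v=\sigma b_1+v',\quad v'=\mathbb E[(1-f)\delta_Y],$$
where $u'$ and $v'$ are nonnegative measures. Set
$$\alpha_1=\langle a_1,u'\rangle=\mathbb E[f(1-g)],\qquad\alpha_2=\langle b_1,v'\rangle=\mathbb E[g(1-f)],\qquad r_1=\|u'\|,\qquad r_2=\|v'\|.$$
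We have $r_1\le\mathbb E(1-g)$, $r_2\le\mathbb E(1-f)$ and $\mathbb E[(1-f)(1-g)]\ge0$. In the new notation,
$$r_1\le1-\sigma-\alpha_2,\qquad r_2\le1-\sigma-\alpha_1,\qquad\sigma+\alpha_1+\alpha_2\le1.\tag{10}$$
The terms of (9) are
$$\|u\|^2=\sigma^2+2\sigma\alpha_1+r_1^2,\qquad\|v\|^2=\sigma^2+2\sigma\alpha_2+r_2^2,$$
$$\langle u,Tv\rangle=\sigma^3+\sigma^2(\alpha_1+\alpha_2)+\langle u',Tv'\rangle .$$

We claim that
$$\langle u',Tv'\rangle\ge r_1r_2\theta,\qquad\text{where }\theta=(r_1+r_2+\sigma-1)_+.\tag{11}$$
This is clear if $r_1r_2=0$. Otherwise the variables $F_1=\langle u',\delta_X\rangle/r_1$ and $F_2=\langle v',\delta_Y\rangle/r_2$ lie in $[0,1]$, and
$$r_1=\mathbb E[(1-g)F_1],\qquad r_2=\mathbb E[(1-f)F_2],\qquad\langle u',Tv'\rangle=r_1r_2\,\mathbb E[F_1F_2]\ge0 .$$
The inequality
$$(1-g)F_1+(1-f)F_2\le1-fg+F_1F_2$$
holds on $[0,1]^4$, since it is affine in each variable and holds at the vertices. Taking expectations proves (11).

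Thus $\Delta-D_0$ is at most the expression $G$ of (8), evaluated at the present $\sigma,\alpha_i,r_i,\theta$. It remains to put these numbers in the form required by Lemma A.3.

If $r_1+r_2<1-\sigma$, increase $r_1$ and $r_2$ within the bounds (10) until their sum is $1-\sigma$. The last inequality in (10) makes this possible. The change keeps $\theta=0$ and does not decrease $G$. So we may assume that $\theta=r_1+r_2+\sigma-1\ge0$.

Put $\rho_1=1-\sigma-r_2$ and $\rho_2=1-\sigma-r_1$. Then $r_i=\rho_i+\theta$ and $\sigma+\rho_1+\rho_2+\theta=1$, and (10) gives $\alpha_i\le\rho_i$. Lemma A.3 now yields $\Delta-D_0\le1/8$.

For sharpness, take $|x_R|\to\infty$ and
$$P_R=\tfrac12\,\delta_0\otimes\delta_0+\tfrac12\,\delta_{x_R}\otimes N_R .$$
By (3), $D(P_R)\le\|N_R\|^2/4\to0$. By (4),
$$\Delta(P_R)=\tfrac1{16}\|\delta_{x_R}-\delta_0\|^2\,\|N_R-\delta_0\|^2\to\tfrac18 .$$
Both $D$ and $\Delta$ are continuous under weak convergence, because the kernels are bounded and continuous. Convolving each $P_R$ with a sufficiently concentrated normal law gives smooth positive densities with the same limits. ∎

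**Proof of Theorem 3.2.** *Upper bounds.* We may assume that $M_A$ and $M_B$ are finite. By (6) and the Riesz theorem, the closed span of $\{\delta_x:x\in A\}$ contains an element $h_A$ with $h_A=1$ on $A$ and $\|h_A\|^2=M_A$. Define $h_B$ likewise.

The function $\psi=h_A\otimes h_B$ equals one on $A\times B$, so $S_\psi=S_1$. Lemma A.2 gives $\Delta\le M_AM_BD_0$, which proves the upper bound in (i).

For (ii), let $e=h_A/\sqrt{M_A}$ and $e'=h_B/\sqrt{M_B}$. Every law $\mu$ on $A$ can be written as $\mu=(e+m_\mu)/\sqrt{M_A}$, where
$$m_\mu\perp e,\qquad\|m_\mu\|^2=M_A\|\mu\|^2-1\le M_A-1 .$$
Define $n_\nu\perp e'$ in the same way for laws $\nu$ on $B$. Since $Th_B=P_X$ and $T^*h_A=P_Y$,
$$\sqrt{M_AM_B}\,P=e\otimes e'+m\otimes e'+e\otimes n+W,\tag{12}$$
with $m=m_{P_X}$, $n=n_{P_Y}$ and $W\in e^\perp\otimes e'^\perp$. Consequently,
$$\begin{aligned}
M_AM_B\,\Delta(P)&=\|W-m\otimes n\|^2,\\
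M_AM_B\,\|P-\mu\otimes\nu\|^2&=\|m-m_\mu\|^2+\|n-n_\nu\|^2+\|W-m_\mu\otimes n_\nu\|^2.
\end{aligned}\tag{13}$$
Now
$$W-m\otimes n=(W-m_\mu\otimes n_\nu)+(m_\mu-m)\otimes n_\nu+m\otimes(n_\nu-n).$$
The triangle and Cauchy–Schwarz inequalities give
$$\Delta(P)\le(1+\|n_\nu\|^2+\|m\|^2)\,\|P-\mu\otimes\nu\|^2\le(M_A+M_B-1)\,\|P-\mu\otimes\nu\|^2 .$$

*Lower bounds.* The quantity $M_A$ is the supremum of its values on finite subsets of $A$, and enlarging the two sets can only decrease $D_{A,B}$. It therefore suffices to treat finite $A$ and $B$. Then $h_A$ and $h_B$ are signed measures on $A$ and $B$. The uniform law on two points has norm less than one, so $M_A,M_B>1$.

Fix laws $\mu$ and $\nu$ with full support on $A$ and $B$, close enough to point masses that $M_A\|\mu\|^2>1$ and $M_B\|\nu\|^2>1$.

For (i), put $h=h_A-\mu/\|\mu\|^2$. Then $h\perp\mu$, and the total mass of $h$ is
$$\xi:=\langle h_A,h\rangle=\|h\|^2=M_A-\|\mu\|^{-2}>0 .$$
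Hence
$$\|h-\xi\mu\|^2=\xi+\xi^2\|\mu\|^2=\xi M_A\|\mu\|^2 .$$
Define $h'$ and $\xi'$ from $h_B$ and $\nu$ in the same way. For small $\varepsilon>0$,
$$P_\varepsilon=(1-\varepsilon\xi\xi')\,\mu\otimes\nu+\varepsilon\,h\otimes h'$$
is a law on $A\times B$. By (3), $D(P_\varepsilon)\le\tau:=\varepsilon^2\xi\xi'$. By (4),
$$\Delta(P_\varepsilon)=(1-\varepsilon\xi\xi')^2\,\tau\,M_AM_B\|\mu\|^2\|\nu\|^2 .$$
Let $\varepsilon\to0$, and then let $\mu$ and $\nu$ tend to point masses. This gives $\liminf_{\tau\downarrow0}\Omega_{\mathcal P}(\tau)/\tau\ge M_AM_B$.

For (ii), put $x=\|n_\nu\|^2>0$ and $y=\|m_\mu\|^2>0$. Define $P$ by (12), with
$$m=(1-\varepsilon x)m_\mu,\qquad n=(1-\varepsilon y)n_\nu,\qquad W=(1+\varepsilon)\,m_\mu\otimes n_\nu .$$
This is a signed measure on $A\times B$ of total mass one. It tends to $\mu\otimes\nu$ as $\varepsilon\to0$, so it is a law for small $\varepsilon$. The right-hand sides in (13) are, respectively,
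$$\varepsilon^2xy\,\{1+x+y+O(\varepsilon)\}^2\qquad\text{and}\qquad\varepsilon^2xy\,(1+x+y).$$
Their ratio tends to $1+x+y=M_A\|\mu\|^2+M_B\|\nu\|^2-1$. Letting $\mu$ and $\nu$ tend to point masses completes the proof. ∎

**Proof of Theorem 3.3.** Define $\varepsilon$ by $\tau=\kappa k_d\,\varepsilon^{2+d/2}$. We must show that $\Omega_{\mathcal S}(\tau)/\varepsilon^2\to1$. Write $z=(x,y)$ and $C(z)=C_p(x)C_q(y)$.

*Lower bound.* The density
$$K(z)=\frac{d+2}{2v_d(d+4)^{d/2}}\Big(1-\frac{|z|^2}{d+4}\Big)_+$$
has mean zero, identity covariance and $\int K^2=k_d$. Let $Q$ be the law of $\varepsilon^{-1/2}V$, where $V$ has density $K$, and put
$$P=(1-\varepsilon)\,\delta_0\otimes\delta_0+\varepsilon Q\in\mathcal S.\tag{14}$$
Since $K*K\le k_d$, inequality (3) gives
$$D(P)\le\varepsilon^2\|Q\|^2=\varepsilon^{2+d/2}\int C(z)\,(K*K)(\sqrt\varepsilon\,z)\,dz\le\tau.\tag{15}$$
On the other hand,
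$$P-P_X\otimes P_Y=\varepsilon(1-\varepsilon)\{\delta_0\otimes\delta_0-Q_X\otimes\delta_0-\delta_0\otimes Q_Y\}+\varepsilon Q-\varepsilon^2Q_X\otimes Q_Y.\tag{16}$$
The norms of $Q$, $Q_X$ and $Q_Y$ tend to zero, so $\Delta(P)/\varepsilon^2\to1$.

*Upper bound.* Let
$$J=\int(1-|z|^2)_+^2\,dz=\frac{8v_d}{(d+2)(d+4)},\qquad\text{so that}\qquad Jk_d=\frac{16}{(d+4)^{2+d/2}} .$$
Fix $\eta>0$. We construct a real function $\psi\in L_2$ with compactly supported Fourier transform, and a constant $L$, such that $\int\psi^2\le(1+\eta)J$ and
$$|1-\psi(z)|\le(1+\eta)|z|^2,\qquad|1-\psi(z)|\le\eta|z|^2+L|x|^2|y|^2.\tag{17}$$

The set $Z_\eta=\{z:|z|^2\le2/\eta,\ x=0\text{ or }y=0\}$ is compact and has Lebesgue measure zero. Hence there is an even, smooth, compactly supported function $\psi_0$ with
$$(1-|z|^2)_+\le\psi_0\le1,\qquad\psi_0=1\text{ near }Z_\eta,\qquad\int\psi_0^2<(1+\eta)J .$$
To obtain it, smooth the corner of $(1-|z|^2)_+$ from above, and raise the result to one near $Z_\eta$ with a cutoff whose support has small measure.

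Clearly $0\le1-\psi_0\le|z|^2$. If $|z|^2>2/\eta$, then $1-\psi_0\le\eta|z|^2/2$. If $|z|^2\le2/\eta$ and $\psi_0(z)\ne1$, then $|x|$ and $|y|$ are bounded below by a positive constant. So for some $L$,
$$1-\psi_0\le\tfrac12\eta|z|^2+L|x|^2|y|^2\quad\text{everywhere}.$$

Now truncate the Fourier transform of $\psi_0$ to a large ball, and divide the resulting function by its value at the origin. Call the result $\psi$. As the ball grows, $\psi\to\psi_0$ in $L_2$, and the second derivatives converge uniformly. The difference $\psi-\psi_0$ is even and vanishes at zero. By Taylor's formula, $|\psi-\psi_0|\le\eta|z|^2/2$ for a large enough ball. This proves (17), together with the bound on $\int\psi^2$.

Put $\psi_R(z)=\psi(z/R)$. Since $C$ is integrable, $w$ is continuous, with $w(0)=(2\pi)^{-d}\kappa>0$. Let $\hat\psi(t)=\int\psi(z)e^{-it\cdot z}dz$. For large $R$ we have $\psi_R\in\mathbb H_p\otimes\mathbb H_q$, and by Plancherel's theorem
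$$\|\psi_R\|^2=\frac{R^d}{(2\pi)^{2d}}\int\frac{|\hat\psi(t)|^2}{w(t/R)}\,dt=(1+o(1))\,\frac{R^d}{\kappa}\int\psi^2 .$$

Let $P\in\mathcal S$ satisfy $D(P)\le\tau$. Apply the first bound in (17) to the first term of (7), and the second bound to the second term. Since $X'$ and $Y$ are independent,
$$\|S_{1-\psi_R}\|\le\mathbb E|1-\psi_R(X',Y')|+\mathbb E|1-\psi_R(X',Y)|\le\frac{(1+2\eta)d}{R^2}+\frac{Lpq}{R^4}.$$
As $S_1=S_{\psi_R}+S_{1-\psi_R}$, Lemma A.2 gives
$$\sqrt{\Delta(P)}\le\|\psi_R\|\sqrt\tau+\frac{(1+2\eta)d}{R^2}+\frac{Lpq}{R^4}.$$
The right-hand side does not depend on $P$. Choose $R^2=(d+4)/\varepsilon$. Then $R^dJ\tau/\kappa=16\varepsilon^2/(d+4)^2$, and therefore
$$\limsup_{\tau\downarrow0}\frac{\sqrt{\Omega_{\mathcal S}(\tau)}}{\varepsilon}\le\frac{4\sqrt{1+\eta}+(1+2\eta)d}{d+4}.$$
Letting $\eta\to0$ finishes the proof. ∎
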